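# Random Feature Boosting Inherits the Weak Learning Guarantees of Descent-Trained, Zero-Initialized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feature representation boosting (RFRBoost) builds a residual network from frozen random neurons and ridge regressions, whereas earlier methods train each block by backpropagation. We show that this replacement costs only a polynomial factor in the boosting guarantee. The comparison is for squared loss and bounded data. It applies to blocks that start from zero output with rotation-invariant weights and are trained by a descent method on enough examples. These include ReLU and tanh ResNets with all weights trained, and smooth architectures with normalized inputs.

We prove that such a block can reduce the risk appreciably only if a single random neuron has an inverse-polynomial edge. Consequently, on any distribution where trained blocks improve every predictor above some risk level, RFRBoost with a fixed head and clipped predictions approaches that level at polynomial cost. It also learns every scalar target that these networks learn from centered labels under all input distributions. For vector targets and arbitrary initial predictions, we characterize polynomial learnability by the existence of a small-norm monotone equation for the target. This class contains targets that require exponentially many fixed features.

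## 1. Introduction

Representation boosting constructs a ResNet one block at a time, fitting each block to the functional gradient of the risk. In the methods of Huang et al. (2018), Nitanda and Suzuki (2018) and Suggala et al. (2020), this involves training a neural network in every round. Zozoulenko, Cass and Gonon (2025) proposed RFRBoost, in which the hidden weights stay random and each round is a convex problem. In their experiments on small and medium tabular datasets, it matches or outperforms end-to-end trained ResNets.

Their risk bound assumes a weak learning condition for a class of blocks whose hidden weights are free. It leaves open whether *random* hidden weights provide an edge when trained ones do. There is reason for doubt, since polynomially many random features with moderate coefficients cannot approximate even a single ReLU neuron (Yehudai and Shamir, 2019).

We show that, for a broad class of training procedures, the edge does transfer. The main obstacle is that a small gradient need not stop exact gradient descent, which can leave a strict saddle in time logarithmic in the size of the gradient. We overcome this by proving that the function space of one random threshold neuron is closed under multiplication, with a dimension-free constant. A residual that is nearly orthogonal to one random neuron is therefore nearly orthogonal to the higher-order terms of a deep network as well.

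### 1.1. Contributions

All results concern squared loss, bounded data, and the version of RFRBoost in Section 2.2. A *trained block* starts from zero output with rotation-invariant weights, meets the regularity conditions of Section 2.3, and is trained by descent on a sufficiently large sample.

- **A Universal Weak Learner:** If one random neuron has a small edge, then no trained block makes appreciable progress (Theorem 3.1). For ResNets, the bound has no explicit dependence on width.
- **Transfer of Guarantees:** On any fixed distribution, if trained blocks improve all predictors above some risk level, then RFRBoost approaches that level (Theorem 3.3). For tanh ResNets, the number of random neurons needed is quadratic in depth times training time.
- **End-to-End Regression:** If one trained block learns a scalar target from centered labels under every input distribution, then so does RFRBoost (Theorem 4.1).
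- **A Characterization:** For vector targets, with arbitrary input distributions and initial predictions, RFRBoost and descent-trained ResNets with optional clipping learn the same class at polynomial cost. We identify this class (Theorem 4.2) and show that fixed features cannot learn it (Proposition 4.3).

We do not claim that RFRBoost matches each individual end-to-end run on a fixed distribution.

### 1.2. Related literature

**Gradient Descent and Kernels:** The closest result is due to Malach et al. (2021). They show that if gradient descent from zero output succeeds despite adversarial gradient errors, then the tangent kernel of the same model has an inverse-polynomial edge. They also show that zero initial output cannot be dropped in general. Their adversary can erase a small gradient. We treat exact gradients, replace the tangent kernel by one architecture-independent neuron, and convert the edge into strong learning.

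Karchmer and Malach (2025) reduce distribution-free gradient descent to random features for Boolean targets, with rounded gradients and on average over the target. Feldman et al. (2026) ask whether distribution-free deep learning reduces to linear models. Separations from fixed features appear in Allen-Zhu and Li (2019), Barzilai (2026) and arXiv:2612.26136. Our reduction is instead to a *deep* random feature model. Bounding parameter movement through dissipated loss is familiar from lazy training (Chizat et al., 2019).

**Boosting with Feedback:** Fitting residuals with features of the current prediction is the mechanism of multicalibration (Hébert-Johnson et al., 2018). Proposition 3.2 adapts a standard argument from that area; compare Haimovich et al. (2026). Slicing by level sets, used for Theorem 4.1, follows Kalai (2004) and Globus-Harris et al. (2023).

Vongkulbhisal et al. (2017) show that a monotone update in the span of the features suffices for cascaded least squares to reduce training error. Theorem 4.2 shows that a condition of this kind is also necessary, using minimax duality as in Freund and Schapire (1996). Daniely (2026) proves that layerwise training of random feature ResNets learns label hierarchies. Our example in Section 4.3 is of that type.

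## 2. Boosting with Random and Trained Blocks

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\mathbb B_R$ for the centered ball of radius $R\ge1$. Constants $C$ depend only on $R$. The letter $K\geq 1$ denotes quantities at most $C(LD)^c$, where $c$ is absolute, $D$ is the input dimension of a block, and $L\ge1$ is defined in Section 2.3. Both $C$ and $K$ may change between lines.

### 2.1. Residuals and Edges

A *residual problem* is a random pair $(Z,r)\in\mathbb R^D\times\mathbb R^d$ with $|Z|\le R$ and $|r|\le2R$. Put $\rho(\phi)=\mathbb E[\phi(Z)\otimes r]$. The gain of a block $g$ is

$$\operatorname{gain}(g)=\mathbb E|r|^2-\mathbb E|r-g(Z)|^2\le2\,\mathbb E\langle r,g(Z)\rangle. \tag{1}$$

A *random halfspace* is $h(z)=\operatorname{sgn}(\omega\cdot z+\beta)$. Here $\omega$ is uniform on the unit sphere, $\beta$ is independent and uniform on $[-2R,2R]$, and $\operatorname{sgn}0=1$. The **edge** of the residual problem is

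$$\gamma=\big(\mathbb E_h|\rho(h)|^2\big)^{1/2}.$$

Thus $\gamma^2$ is the expected gain of a least squares fit on one random halfspace. Hats denote empirical quantities on $n$ independent examples. We put $\bar\gamma=\gamma+n^{-1/2}$, so that $\mathbb E\hat\gamma^2\le C\bar\gamma^2$.

### 2.2. Random Feature Blocks

Let $\mathcal X\subset\mathbb R^q$, let $\mathcal Y\subset\mathbb R^d$ be a centered closed ball, and assume $\mathcal X\times\mathcal Y\subset\mathbb B_R$. An example consists of an input $X\in\mathcal X$, a label $Y\in\mathcal Y$, and an initial prediction $F_0\in\mathcal Y$. Outside Section 4.2, $F_0=0$. The risk is $\mathcal R(F)=\mathbb E|Y-F|^2$.

Blocks read $\iota(X,F)$, where $\iota$ is either the identity (the default) or the normalization $z\mapsto(z,1)/|(z,1)|$. Let $\gamma(F)$ be the edge of the residual problem $(\iota(X,F),\,Y-F)$.

> **Algorithm 1: RFRBoost.** Given depth $T$, width $p$, scale $S\ge1$ and ridge penalty $\lambda\in(0,1]$, repeat for $t=1,\dots,T$:
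>
> 1. Draw fresh $(\omega_j,\beta_j)_{j\le p}$ and set $f_t=p^{-1/2}\big(\tanh(S(\omega_j\cdot\iota(X,F_{t-1})+\beta_j))\big)_{j\le p}$.
> 2. Compute $A_t=\arg\min_A\ \hat{\mathbb E}|Y-F_{t-1}-Af_t|^2+\lambda|A|^2$.
> 3. Let $F_t$ be the projection of $F_{t-1}+A_tf_t$ onto $\mathcal Y$.

This is the exact-greedy algorithm of Zozoulenko et al. with representation $(X,F_t)$ and unit learning rate, with two changes. The head is fixed to read $F_t$, and predictions are clipped to $\mathcal Y$. Each neuron reads the input and the prediction jointly. All layers use the same sample.

### 2.3. Trained Blocks

We consider two types of block $g_\theta$, both with $g_{\theta_0}=0$ at initialization.

**Type I: ResNets.** For any depth $H$ and width $m$, let

$$\Phi_0=z,\qquad \Phi_l=\Phi_{l-1}+m^{-1/2}U_l\,\sigma(V_l\Phi_{l-1}+b_l),\qquad g_\theta(z)=W^\top\Phi_H-W_0^\top z.$$

All of $W,U_l,V_l,b_l$ are trained. We assume:

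- Initially $U_l=0$ and $W=W_0$, with $\|W_0\|_{\rm op}\le1$.
- The initial rows of the $V_l$ and the initial biases are independent. Rows are rotation-invariant with norm at most $L$. Biases are bounded by $L$ and have density at most $L$.
- The activation $\sigma$ is $L$-Lipschitz, $|\sigma(0)|\le L$, and $\sigma'$ has total variation at most $L$.

This covers ReLU and tanh, with Gaussian weights truncated in norm. When $r=Y-W_0^\top Z$, fitting $g_\theta$ to $r$ is ordinary end-to-end training of the ResNet.

**Type II: Smooth Architectures.** Here $Z$ lies on the unit sphere and $D\ge2$. The random function $(\vartheta,z)\mapsto g_{\theta_0+\vartheta}(z)$ has a law invariant under orthogonal transformations of $z$. For $|\vartheta|\le1/L$, it is $C^3$ and its derivatives of orders one to three have norm at most $L$. We set $H=1$.

An example is a fixed-depth tanh perceptron with polynomially bounded weights, an independent rotation-invariant first layer, and a zero last layer. There $L$ is polynomial in the network size.

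**Definition 2.1.** A *descent path of cost* $\tau\ge1$ is a continuous curve $\theta(s)$ starting at $\theta_0$ such that

$$|\theta(s)-\theta_0|^2\le\tau\,\widehat{\operatorname{gain}}(g_{\theta(s)})\qquad\text{for all }s.$$

Gradient flow run for time $\tau$ has cost $\tau$, by its energy identity and Cauchy–Schwarz. The same inequality shows that the costs of successive steps add. Hence linearly interpolated gradient descent has cost $2\sum_k\eta_k$, provided each step size $\eta_k$ is at most the inverse Lipschitz constant of the gradient along that step. Either method may be applied to any changing subset of the parameters.

## 3. Random Neurons versus Trained Blocks

### 3.1. One Boosting Round

Define the *budget*

$$B=\begin{cases}H\tau&\text{for type I with }\sigma=\tanh,\\ (H\tau)^3&\text{for type I in general},\\ \tau^2&\text{for type II}.\end{cases}$$

**Theorem 3.1.** *There is $K\le C(LD)^c$ with the following property. Consider a block of type I or II and a residual problem with $KB\bar\gamma\le1$. With probability at least $0.9$ over the initialization and the sample, every point $\theta$ of every descent path of cost $\tau$ satisfies*

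$$\operatorname{gain}(g_\theta)\le KH\tau\,\bar\gamma^{\,2}.$$

*For type II, the same holds for at most $\tau/\eta$ steps of SGD with step size $\eta$ and independently resampled batches of any size, after adding $\sqrt\eta$ to $\bar\gamma$.*

*Proof.* See Appendices A–C. ∎

Below the threshold, the whole trained network thus gains at most a polynomial multiple of what one random neuron gains, up to sampling error.

For $\Delta\in(0,1)$, put $\gamma_\Delta=\Delta/(8KB)$, with $K$ from the theorem. By **$(\tau,\Delta)$-training** we mean following a descent path of cost $\tau$ on at least $\gamma_\Delta^{-2}$ fresh examples. For type II we also allow SGD as above, on as many examples, with $\eta\le\gamma_\Delta^2$. Theorem 3.1 gives

$$\gamma\le\gamma_\Delta\quad\Longrightarrow\quad(\tau,\Delta)\text{-training gains less than }\Delta\text{ with probability at least }0.9. \tag{2}$$

### 3.2. Theoretical Guarantees

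RFRBoost makes the edge small on every distribution.

**Proposition 3.2.** *Let $\epsilon,\delta\in(0,1)$ and $p\ge1$. Suppose that*

$$T\ge\frac{C}{\delta\epsilon^2},\qquad S\ge\frac C{\epsilon^2},\qquad n\ge\frac{CT^2pd}{\epsilon^2}\log\frac{2S}{\lambda\delta}.$$

*With probability at least $1-\delta$, there is $t<T$ with $\gamma(F_t)\le\epsilon$ and $\mathcal R(F_T)\le\mathcal R(F_t)+\epsilon$. This remains true for any other law of the unit vector $\omega$, used both in the algorithm and in the edge.*

*Proof.* See Appendix D. ∎

**Theorem 3.3.** *Fix a law of $(X,Y)$, a block of type I or II, and a level $\mathcal R^*$. Suppose that for every predictor $F:\mathcal X\to\mathcal Y$ with $\mathcal R(F)>\mathcal R^*$, some $(\tau,\Delta)$-training on the residual problem $(\iota(X,F),Y-F)$ gains at least $\Delta$ with probability at least $1/2$.*

*Run RFRBoost with the parameters of Proposition 3.2 for $\epsilon=\gamma_\Delta$. Then, with probability at least $1-\delta$,*

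$$\mathcal R(F_T)\le\mathcal R^*+\Delta.$$

*Width $p=1$ and depth $T\le KB^2/(\delta\Delta^2)$ suffice.*

*Proof.* Take $t$ from Proposition 3.2. By (2), training on the residual of $F_t$ gains $\Delta$ with probability at most $0.1$. The hypothesis therefore forces $\mathcal R(F_t)\le\mathcal R^*$, and so $\mathcal R(F_T)\le\mathcal R^*+\gamma_\Delta$. ∎

The hypothesis is a weak learning condition under which boosting with trained blocks reaches $\mathcal R^*$. It requires that training actually finds the improvement. It makes no assumption about random features.

### 3.3. Time Complexity

For $p=\lambda=1$, Algorithm 1 takes $O(nTD)$ operations. In Theorem 3.3, its running time is therefore polynomial in $H,\tau,L,D,1/\Delta$ and $1/\delta$. We have not optimized the exponents.

## 4. Distribution-Free Learning

In this section $\mathcal X\subset\mathbb B_1$, and targets $f:\mathcal X\to\mathbb B_1\subset\mathbb R^d$ are measurable. Proofs are in Appendix E.

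### 4.1. Scalar Targets

For scalar regression, it is enough that a single network, trained once from a constant prediction, succeeds under all input distributions.

**Theorem 4.1.** *Let $d=1$, $\mathcal Y=[-1,1]$ and $R=2$. Fix a block of type I or II with input $X$. Suppose that for every law of $X$, some $(\tau,\epsilon)$-training on the labels $f(X)-\mathbb Ef(X)$ reaches mean squared error at most $\epsilon$ with probability at least $1/2$.*

*Run RFRBoost with weight vectors $(\omega\cos\alpha,\sin\alpha)$, where $\omega$ is uniform on the sphere in $\mathbb R^q$ and $\alpha$ is an independent uniform angle. There are $T,S,n$ polynomial in $H,\tau,L,q,1/\epsilon,1/\delta$ such that, with $p=\lambda=1$ and under every law with $\mathbb E[Y\mid X]=f(X)$,*

$$\mathbb E_X(F_T-f)^2\le4\epsilon$$

*with probability at least $1-\delta$.*

### 4.2. Vector Targets

For $a\ge1$, put $R=a+1$. An *$a$-instance* of $f$ is any law of $(X,F_0,Y)$ with $|F_0|,|Y|\le a$ and $\mathbb E[Y\mid X,F_0]=f(X)$. A method *learns* it if, for all sufficiently large $n$, it reaches $\mathbb E|F-f|^2\le\epsilon$ with probability at least $1/2$.

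Let $N_a(f,\epsilon)$ be the infimum of $(\mathbb E_h|\alpha(h)|^2)^{1/2}$ over vector fields $G(z)=\mathbb E_h[\alpha(h)h(z)]$ satisfying

$$\langle G(x,y),\,f(x)-y\rangle\ge|f(x)-y|^2-\epsilon\qquad\text{for all }x\in\mathcal X,\ |y|\le a. \tag{3}$$

For example, (3) holds if $f(x)$ solves $G(x,y)=0$ and $-G(x,\cdot)$ is $1$-strongly monotone. So $N_a$ measures the random feature norm of an *equation for* $f$, which can be far smaller than the norm of $f$.

**Theorem 4.2.** *For a family of targets, the following are equivalent. Each statement is required for all $a\ge1$ and $\epsilon\in(0,1)$. "Polynomial" means polynomial in $D=q+d$ and $1/\epsilon$, for fixed $a$.*

1. *$N_a(f,\epsilon)$ is polynomially bounded.*
2. *RFRBoost with $\mathcal Y=\mathbb B_a$ and polynomial $T,p,S,1/\lambda$ learns every $a$-instance.*
3. *Some type I ResNet with polynomial $H,L$ learns every $a$-instance along descent paths of polynomial cost. Its input is $(X,F_0)$, its initial head reads $F_0$, and it may clip its last $d$ coordinates to $\mathbb B_a$ after each block.*

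*When these hold, polynomially many examples suffice in statement 2.*

### 4.3. Depth Is Necessary

Let $\mathcal X=\{\pm d^{-1/2}\}^d$. For $J\subset\{1,\dots,d\}$, define the prefix parities

$$f_J(x)_k=d^{-1/2}\prod_{i\in J,\ i\le k}\sqrt d\,x_i,\qquad k=1,\dots,d.$$

**Proposition 4.3.** *These targets satisfy statement 1 of Theorem 4.2. However, take any $M$ features chosen independently of $J$. Under uniform inputs and on average over uniform $J$, the best linear readout has error at least $1-(2+\log_2M)/d$.*

The zero predictor has error $1$, and error $1/2$ requires $M\ge2^{d/2-2}$. Hence RFRBoost cannot be replaced in Theorem 4.2 by a linear model on fixed features.

## 5. Conclusion

For squared loss, bounded data, and the zero-output, rotation-invariant, descent-trained blocks studied here, training the hidden weights improves the boosting guarantee by at most a polynomial factor. Depth, on the other hand, can reduce the number of random features exponentially.

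Our proofs do not cover large steps, nonzero initial block outputs, or convolutional first layers. They also leave room for a single end-to-end run to outperform RFRBoost on a particular distribution. Determining the optimal overhead in Theorem 3.3 remains open.

## A. Products of Random Neurons

A *random ridge function with constant* $\Lambda$ is a map $z\mapsto\phi(\omega\cdot z)$, where $\omega$ is uniform on the sphere and the random profile $\phi$ is independent of $\omega$. We require that $\phi$ is right-continuous on $[-R,R]$, that its supremum norm and total variation are at most $\Lambda$, and that $\mathbb E|d\phi|\le\Lambda\,dt$ as measures. Profiles that are bounded by $\Lambda$ and $\Lambda$-Lipschitz qualify with constant $2R\Lambda$.

**Lemma A.1.** *Let $r$ be integrable, and let $\phi_1,\dots,\phi_s$ be independent random ridge functions with constants $\Lambda_i$. Then*

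$$\mathbb E|\rho(\phi_1\cdots\phi_s)|^2\le\gamma^2\prod_{i=1}^s(C\Lambda_i^2).$$

*Proof.* **One factor.** With probability $1/2$ we have $|\beta|>R$, and then $h$ is constant. Hence $|\rho(1)|^2\le2\gamma^2$. Write

$$\phi(t)=c+\tfrac12\int_{(-R,R]}\operatorname{sgn}(t-u)\,d\phi(u),\qquad|c|\le\Lambda. \tag{4}$$

Cauchy–Schwarz with respect to $|d\phi|$ gives

$$\mathbb E|\rho(\phi)|^2\le4\Lambda^2\gamma^2+\Lambda^2\int_{-R}^R\mathbb E_\omega\big|\rho(\operatorname{sgn}(\omega\cdot z-u))\big|^2du\le C\Lambda^2\gamma^2.$$

**Two halfspaces.** Averaging over $\beta$ and then $\omega$ gives the classical identity

$$k(z,z'):=\mathbb E\,h(z)h(z')=1-\kappa|z-z'|,\qquad\kappa=\frac{\mathbb E|\omega_1|}{2R}\in\Big[\frac1{2RD},\frac1{2R\sqrt D}\Big]. \tag{5}$$

Thus $k^2=2k-1+\kappa^2|z-z'|^2$. Multiply by $\langle r,r'\rangle$ and average over two independent copies of $(Z,r)$. For independent halfspaces $h,h'$, this yields

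$$\mathbb E|\rho(hh')|^2=2\gamma^2-|\rho(1)|^2+2\kappa^2\big(\langle\rho(1),\rho(|z|^2)\rangle-|\rho(z)|^2\big).$$

Since $|z|^2=D\,\mathbb E_\omega(\omega\cdot z)^2$, the one-factor bound gives $|\rho(|z|^2)|\le CD\gamma$. As $\kappa^2D\le1$, we obtain

$$\mathbb E|\rho(hh')|^2\le C\gamma^2. \tag{6}$$

**Any number of factors.** Both bounds hold for every integrable residual, so we may condition on the other factors and absorb them into $r$. The one-factor bound replaces each $\phi_i$ in turn by an independent halfspace. Then $s-1$ applications of (6) reduce the product to a single halfspace. ∎

## B. Proof of Theorem 3.1 for ResNets

### B.1. Reduction to a Local Bound

Index the $M=Hm$ neurons by $j$, with initial preactivations $u_j=w_j\cdot z+b_j$. Consider the ball

$$\mathcal B_v=\{\theta:\sqrt H\,|\theta-\theta_0|\le v\},\qquad v\le1/K.$$

For $\theta\in\mathcal B_v$, let $a_j$ be the column of $m^{-1/2}U_l$ belonging to neuron $j$. Then

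$$M\sum_j|a_j|^2\le v^2,\qquad\sum_j|a_j|\le v,\qquad\|W\|_{\rm op}\le2.$$

Write $i\prec j$ if $i$ lies in an earlier layer than $j$. The preactivation of neuron $j$ is $u_j+e_j$, where

$$e_j=\Delta w_j\cdot z+\Delta b_j+(w_j+\Delta w_j)\cdot\sum_{i\prec j}a_i\sigma(u_i+e_i), \tag{7}$$

and

$$g_\theta=(W-W_0)^\top z+W^\top\sum_ja_j\sigma(u_j+e_j). \tag{8}$$

If $|e_i|\le1$, then $|\sigma(u_i+e_i)|\le CL^2$. Induction over layers therefore gives, with $K_0=CL^3$,

$$|e_j|\le K_0v\le1,\qquad|\Phi_l-z|\le K_0v\le1. \tag{9}$$

Below we prove that, for each fixed $v\le1/K$, with probability at least $0.9$,

$$\max\{\operatorname{gain}(g_\theta),\widehat{\operatorname{gain}}(g_\theta)\}\le K_1(\bar\gamma v+v^{5/2})\qquad\text{for all }\theta\in\mathcal B_v. \tag{10}$$

For tanh, the term $v^{5/2}$ is absent.

Given (10), take $v=3K_1H\tau\bar\gamma$. With $K$ large enough, the hypothesis $KB\bar\gamma\le1$ makes $v$ admissible. In the general case it also gives $K_1H\tau\sqrt v\le1/3$. The right side of (10) is then at most $2v^2/(3H\tau)$.

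A descent path reaching the boundary of $\mathcal B_v$ would satisfy $v^2\le H\tau\,\widehat{\operatorname{gain}}\le2v^2/3$, which is impossible. By continuity, every path stays inside $\mathcal B_v$. There its gain is at most $6K_1^2H\tau\bar\gamma^2$, as required.

### B.2. The tanh Activation

For real $u$ and $|e|<1$, write $\tanh(u+e)=\sum_{k\ge0}t_k(u)e^k$. Cauchy's estimates in the strip $|\operatorname{Im}u|\le1$ bound $|t_k|$ and $|t_k'|$ by an absolute constant. Define the $\ell^2$-valued map

$$\Psi(z)=\big(1,\ z,\ (\Psi_{jk})_{j,k}\big),\qquad\Psi_{jk}=M^{-1/2}2^{-k}t_k(u_j).$$

It satisfies $|\Psi|\le C$.

**Tensor powers of $\Psi$.** Given the initialization, draw a function $\phi$ from the following three options with equal probability:

- the constant $\sqrt3$;
- $\sqrt{3D}\,\omega\cdot z$, with a fresh uniform $\omega$;
- $2t_k(u_j)$, with $j$ uniform and $k$ of probability $\frac34 4^{-k}$.

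Then $\mathbb E\,\phi(z)\phi(z')=\langle\Psi(z),\Psi(z')\rangle$. For independent draws, it follows that $|\rho(\Psi^{\otimes s})|^2=\mathbb E|\rho(\phi_1\cdots\phi_s)|^2$.

Now fix the options and indices, average over the initialization, and merge factors that use the same neuron. This leaves independent random ridge functions. A group of $l$ merged factors has constant at most $K^l$. Lemma A.1 gives $\mathbb E|\rho(\Psi^{\otimes s})|^2\le K^{2s}\gamma^2$. Conditioning on the sample gives the same bound for $\hat\rho$, with $\bar\gamma$ in place of $\gamma$.

By Markov's inequality and a union bound over $s$, with probability at least $0.9$,

$$|\rho(\Psi^{\otimes s})|,\ |\hat\rho(\Psi^{\otimes s})|\le K_2^s\,\bar\gamma\qquad\text{for all }s\ge1. \tag{11}$$

We take $K_2\ge\sup|\Psi|$ and $v\le1/(24LK_2)$.

**Expansion of the network.** Write $\phi\ll\sum_sc_s\zeta^s$ if $\phi=\sum_sQ_s\Psi^{\otimes s}$ for linear maps with $|Q_s|\le c_s$. This relation respects sums and products. Let

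$$\Theta(\zeta)=\tfrac14\big(1-\sqrt{1-24Lv\zeta}\big).$$

This series has nonnegative coefficients and no constant term, and it solves $\Theta=3Lv\zeta/(1-2\Theta)$. Also $\Theta(K_2)\le6LK_2v\le1/4$, so all the series below converge absolutely and uniformly.

Suppose that $e_i\ll\Theta$ for all $i$ in a set $I$. Then

$$\sum_{i\in I}a_i\tanh(u_i+e_i)=\sum_{k\ge0}\sum_{i\in I}\sqrt Ma_i\,\Psi_{ik}\,(2e_i)^k\ll\frac{v\zeta}{1-2\Theta}.$$

Indeed, for fixed $k$ and fixed degree, different $i$ give orthogonal coefficient tensors, and $M\sum_i|a_i|^2\le v^2$.

By (7) and induction over layers,

$$e_j\ll v\zeta+\frac{2Lv\zeta}{1-2\Theta},$$

whose coefficients are at most those of $\Theta$. By (8), also $g_\theta\ll\Theta$. Now (1) and (11) bound both gains by $2\bar\gamma\,\Theta(K_2)\le12LK_2\bar\gamma v$. This proves (10) for tanh.

### B.3. General Activations

Put $s_j=\sigma(u_j)$ and $s_j'=\sigma'(u_j)$, using the right-continuous derivative. Both are random ridge functions with constant $K$. For $s_j'$, the bound on the bias density shows that the expected variation on an interval $I$ is at most $L^3|I|$. Let

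$$\Psi(z)=\big(z,\ (M^{-1/2}s_j)_j,\ (M^{-1/2}s_j'\cdot(z,1))_j,\ (M^{-1}s_j's_i)_{i\ne j}\big).$$

Using $|\rho(\phi z)|^2=D\,\mathbb E_\omega|\rho(\phi\;\omega\cdot z)|^2$ and Lemma A.1, we find that $\mathbb E|\rho(\Psi)|^2$ and $\mathbb E|\hat\rho(\Psi)|^2$ are at most $K\bar\gamma^2$.

Let $e_j^0$ be the right side of (7) with $s_i$ in place of $\sigma(u_i+e_i)$. By (9), $|e_j-e_j^0|\le Kv^2$. Let $O_j(z)$ be the variation of $\sigma'$ on $[u_j-K_0v,\,u_j+K_0v]$, which does not depend on $\theta$. Then

$$|\sigma(u_j+e_j)-s_j-s_j'e_j^0|\le Kv\,O_j+Kv^2.$$

Substituting in (8) gives $g_\theta=Q_\theta\Psi+\xi_\theta$, where

$$|\xi_\theta|\le Kv\sum_j|a_j|O_j+Kv^3.$$

The four blocks of $Q_\theta$ have norms at most $v$, $2v$, $2v^2$ and $4Lv^2$. By (1) and Cauchy–Schwarz, throughout $\mathcal B_v$,

$$\operatorname{gain}(g_\theta)\le Kv|\rho(\Psi)|+Kv^2\Big(\frac1M\sum_j(\mathbb E_ZO_j)^2\Big)^{1/2}+Kv^3.$$

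We have $O_j\le L$, and averaging over $b_j$ gives $\mathbb E\,O_j(z)\le2K_0L^2v$ for every $z$. The quantity under the square root therefore has expectation at most $Kv$. The same bounds hold for the empirical law. Four applications of Markov's inequality prove (10). ∎

## C. Proof of Theorem 3.1 for Smooth Architectures

Let $\Psi(z)$ collect the first two parameter derivatives of $g_\theta(z)$ at $\theta_0$. It is bounded by $K$ and $K$-Lipschitz. We first show that $\mathbb E|\rho(\Psi)|^2\le K\gamma^2$.

Let $P_j$ be the Gegenbauer polynomials of the sphere, normalized by $P_j(1)=1$. By Schoenberg (1942), each $P_j(z\cdot z')$ is positive semidefinite, and every continuous invariant positive semidefinite kernel is a nonnegative combination of them. Thus

$$\mathbb E\langle\Psi(z),\Psi(z')\rangle=\sum_jc_jP_j(z\cdot z'),\qquad c_j\ge0.$$

The Lipschitz bound gives $\sum_jc_j(1-P_j(t))\le K(1-t)$, a sum of nonnegative terms. Let $t\uparrow1$ and use $P_j'(1)=j(j+D-2)/(D-1)$. This gives $c_j\le K/j^2$ for $j\ge1$. Also $c_0\le K$.

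The classical expansion of the distance (Pólya and Szegő, 1931) is

$$|z-z'|=\ell\Big(1-\sum_{j\ge1}\mu_jP_j(z\cdot z')\Big),\qquad\mu_j=-n_j\frac{(-1/2)_j}{(D-1/2)_j}.$$

Here $\ell\in[1,\sqrt2]$ is the mean distance, $(\cdot)_j$ is the rising factorial, and $n_j\ge(D-1)_j/j!$ is the dimension of the spherical harmonics of degree $j$. The ratio $(D-1)_j/(D-1/2)_j$ increases with $D$, so comparison with $D=2$ gives $\mu_j\ge1/(4j^2-1)$.

By (5), the halfspace kernel has constant coefficient at least $1/2$ and $j$-th coefficient at least $\kappa/(4j^2)$. These dominate $c_j/K$, which proves the claim. The same argument applies to $\hat\rho$.

By (1), Taylor's theorem and Markov's inequality, with probability at least $0.95$ both gains are at most

$$K_1(\bar\gamma v+v^3)\qquad\text{whenever }|\theta-\theta_0|\le v\le1/L. \tag{12}$$

For descent paths, repeat the argument following (10) with $v=3K_1\tau\bar\gamma$. It requires $K_1\tau v\le1/3$, which follows from $K\tau^2\bar\gamma\le1$.

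**SGD.** Condition on an initialization and sample satisfying (12). Each example's loss has gradient and Hessian bounded by $K$ when $|\theta-\theta_0|\le1/L$. Choose $v$ with $K\eta\le v\le1/(2L)$, and stop SGD early if $|\theta-\theta_0|\ge v$. The final point $\theta_*$ is within $2v$ of $\theta_0$.

Let $\Sigma$ be $\eta$ times the sum of the squared norms of the full empirical gradients over the steps taken. Taylor's theorem and the orthogonality of martingale increments give, respectively,

$$\mathbb E\Sigma\le\mathbb E\,\widehat{\operatorname{gain}}(g_{\theta_*})+K\eta\tau,\qquad\mathbb E|\theta_*-\theta_0|^2\le2\tau\,\mathbb E\Sigma+K\eta\tau.$$

Since $\eta\le\bar\gamma^2$, these and (12) yield

$$v^2\,\mathbb P(|\theta_*-\theta_0|\ge v)\le K_3(\tau\bar\gamma v+\tau v^3+\tau^2\bar\gamma^2).$$

Take $v=100K_3\tau\bar\gamma$, enlarging $K_3$ if necessary. The hypothesis makes $v$ admissible and this probability at most $0.05$. Otherwise, (12) bounds the gain of every iterate by $K\tau\bar\gamma^2$. ∎

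## D. Proof of Proposition 3.2

**Smoothing.** Define $\gamma_S(F)$ like $\gamma(F)$, with $\tanh(S(\omega\cdot z+\beta))$ in place of $h(z)$. For every $z$ and $\omega$, the mean squared difference of these two functions over $\beta$ is at most $C/S$. Hence $|\gamma_S-\gamma|\le C/\sqrt S\le\epsilon/3$.

**Progress.** Let $G_t=\hat{\mathbb E}[(Y-F_{t-1})f_t^\top]$. We have $|f_t|\le1$ and $\lambda\le1$, and clipping cannot increase the loss. Comparing $A_t$ with $G_t/2$ therefore gives

$$\hat{\mathcal R}(F_t)\le\hat{\mathcal R}(F_{t-1})-\tfrac12|G_t|^2.$$

The features are fresh, so the conditional mean of $|G_t|^2$ is $\hat\gamma_S(F_{t-1})^2$. Summing gives $\sum_{t<T}\mathbb E\,\hat\gamma_S(F_t)^2\le8R^2$. By Markov's inequality, with probability at least $1-\delta/2$, some $t<T$ has $\hat\gamma_S(F_t)\le\epsilon/3$.

**Generalization.** Condition on all the random weights. Every $F_t$ is a depth-$T$ network with $|A_l|\le2R/\sqrt\lambda$, with the later blocks set to zero. Each layer is $\Lambda$-Lipschitz in the prediction, where $\Lambda=1+2RS/\sqrt\lambda$. Changing every $A_l$ by at most $\zeta$ changes the output by at most $T\Lambda^T\zeta$.

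These networks therefore have a uniform $\epsilon/(CS)$-net whose log-cardinality is at most $CT^2pd\log(2S/\lambda)$.

The risk is the mean of a bounded variable, and $\gamma_S$ is the norm of the mean of a bounded variable in $L^2(\omega,\beta)$. Both variables are $CS$-Lipschitz in $F$. McDiarmid's inequality and a union bound over the net show that, with probability at least $1-\delta/2$, both quantities are uniformly within $\epsilon/3$ of their empirical versions.

Thus $\gamma(F_t)\le\epsilon$. Since the empirical risk is nonincreasing, also $\mathcal R(F_T)\le\mathcal R(F_t)+\epsilon$. ∎

## E. Distribution-Free Results

### E.1. Proof of Theorem 4.1

For a law $\nu$ of $X$, let $\gamma_\nu$ be the edge of $(X,f-\mathbb E_\nu f)$. Then

$$\operatorname{Var}_\nu f\le2\epsilon+\gamma_\nu/\gamma_\epsilon. \tag{13}$$

This is trivial if $\gamma_\nu>\gamma_\epsilon$. Otherwise, by (2), with positive probability training both gains less than $\epsilon$ and ends with error at most $\epsilon$.

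Fix $\zeta\in(0,1)$. Let $F$ be a predictor with edge at most $\zeta^6$ for the weight law in the theorem. We may replace its residual $Y-F$ by $f-F$, since this leaves $\rho$ unchanged.

**Axis-parallel products.** With an independent offset $\beta'$, put

$$\Gamma^2=\mathbb E\big|\rho\big(h(x)\operatorname{sgn}(F+\beta')\big)\big|^2.$$

Given $\omega$, our weight law produces random halfplanes in the variables $(\omega\cdot x,F)$. Apply (6) in this plane and average over $\omega$. The product of two independent halfplanes then has mean squared correlation at most $C\zeta^{12}$.

Condition their normals to lie within angle $\zeta^4$ of the first and second coordinate vectors, an event of probability $\zeta^8/\pi^2$. Rotating the normals onto those vectors, with offsets unchanged, alters the product at any given point with probability at most $C\zeta^4$. Hence

$$\Gamma^2\le C\zeta^{12}/\zeta^8+C\zeta^4\le C\zeta^4.$$

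**Slices.** For $c\in[-1-\zeta,1]$, let $\pi_c=\mathbb P(c\le F<c+\zeta)$. Let $\nu_c$ be the corresponding conditional law, and let $\Gamma_c$ be the edge of $(X,f-F)$ under $\nu_c$. The indicator of a slice is half the difference of two signs, so

$$\int\pi_c\Gamma_c\,dc\le C\Gamma\le C\zeta^2.$$

Under $\nu_c$, the predictor $F$ is within $\zeta$ of its mean, and the means of $f$ and $F$ differ by at most $\sqrt2\,\Gamma_c$. Thus $f-F$ and $f-\mathbb E_{\nu_c}f$ differ pointwise by at most $\zeta+\sqrt2\,\Gamma_c$. By (13),

$$\mathbb E_{\nu_c}(f-F)^2\le2\epsilon+C(\Gamma_c+\zeta)/\gamma_\epsilon.$$

Integrating against the probability measure $\pi_c\,dc/\zeta$ gives $\mathbb E(f-F)^2\le2\epsilon+C\zeta/\gamma_\epsilon$. Choose $\zeta=\epsilon\gamma_\epsilon/C$ and apply Proposition 3.2 with accuracy $\zeta^6$. ∎

### E.2. Proof of Theorem 4.2

**1 implies 2.** Averaging (3) and applying Cauchy–Schwarz gives, for every $\mathbb B_a$-valued predictor,

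$$\mathbb E|F-f|^2\le\epsilon+N_a(f,\epsilon)\,\gamma(F).$$

Apply Proposition 3.2 with accuracy $\epsilon/(1+N_a(f,\epsilon))$ and $\delta=1/2$, and then rescale $\epsilon$. All parameters, including $n$, are polynomial.

**2 implies 3.** RFRBoost builds a clipped type I network with $H=T$, $m=p$, $\sigma=\tanh$ and $L=2RS$. Move the blocks linearly from $0$ to $A_t$, one after another. Convexity of the ridge objective shows that the empirical risk at $sA_t$ is at most $\hat{\mathcal R}(F_{t-1})-\lambda s^2|A_t|^2$. Summing over blocks shows that this is a descent path of cost $1/\lambda$.

**3 implies 1.** Take the network given by statement 3 for radius $a+1$ and accuracy $\epsilon$. Keep $R=a+1$, put $N=R^2/\gamma_\epsilon$, and suppose that $N_a(f,2\epsilon)>N$.

Let $\nu$ range over finitely supported laws on $\mathcal X\times\mathbb B_a$, and put $r=f(x)-y$. The expression $\mathbb E_\nu[\langle G,r\rangle-|r|^2]$ is affine in $\nu$. It is also affine and weakly continuous in the coefficient $\alpha$ of $G$, and the $L^2$ ball of radius $N$ is weakly compact. The minimax theorem gives

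$$\inf_\nu\big(N\gamma(\nu)-\mathbb E_\nu|r|^2\big)=\max_{\|\alpha\|\le N}\inf_\nu\mathbb E_\nu\big[\langle G,r\rangle-|r|^2\big]<-2\epsilon,$$

where $\gamma(\nu)$ is the edge under $\nu$. Hence some $\nu$ has $\mathbb E_\nu|r|^2>2\epsilon$ and $\gamma(\nu)\le R^2/N=\gamma_\epsilon$.

Draw $(X,F_0)\sim\nu$ and set $Y=f(X)$. This is an $(a+1)$-instance. By (9), clipping to $\mathbb B_{a+1}$ is inactive throughout $\mathcal B_v$, so the proof of Theorem 3.1 applies with or without clipping. For large $n$, with probability at least $0.9$, every descent path gains less than $\epsilon$ and so has error above $\epsilon$. This contradicts statement 3.

Therefore $N_a(f,2\epsilon)\le N\le KB/\epsilon$, which is polynomial. ∎

### E.3. Proof of Proposition 4.3

Put $\xi_k=\sqrt d\,x_k$ for $k\in J$ and $\xi_k=1$ otherwise. Let $P_k(x,y)=\xi_ky_{k-1}-y_k$, with $y_0=d^{-1/2}$. For $e=f_J(x)-y$ and $e_0=0$, we have $P_k=e_k-\xi_ke_{k-1}$. Hence

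$$\langle P,e\rangle=\tfrac12|P|^2+\tfrac12e_d^2,\qquad|e_k|\le\sum_{i\le k}|P_i|\le\sqrt d\,|P|.$$

So $G=2d^2P$ satisfies (3) with $\epsilon=0$. Its norm is polynomial in $d$, by (4) applied to $1,t,t^2$ and the identities

$$z_i=D\,\mathbb E[\omega_i(\omega\cdot z)],\qquad z_iz_j=\tfrac12D(D+2)\,\mathbb E[\omega_i\omega_j(\omega\cdot z)^2]\quad(i\ne j).$$

The lower bound is the standard dimension argument. For uniform $J$, the function $\sqrt d\,(f_J)_k$ is uniform over $2^k$ orthonormal parities. By Bessel's inequality, its mean squared projection onto any fixed space of dimension at most $M$ is at most $\min(1,M2^{-k})$. The mean error is therefore at least

$$1-\frac1d\sum_{k=1}^d\min(1,M2^{-k})\ge1-\frac{2+\log_2M}{d}.\qquad∎$$
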